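# On the Sharpness of the Power Pointer Bound: Spurious Valleys from Three Real-Labelled Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Sperduti proposed to avoid local minima in the classification of directed ordered acyclic graphs by using one hidden unit for each distinct substructure of the training set. The number $P$ of these substructures is called the power pointer. Results for feedforward networks suggest that the number of examples, which may be far smaller, could take its place. We show that it cannot. For every $n\ge17$ we construct three lists, with $n+O(\log n)$ nodes in all and specially chosen real labels of dimension $O(\log n)$. One tanh unit classifies them, but the network with $n$ tanh units has a spurious valley: a set of suboptimal local minima that no path of non-increasing error can leave. A solvable problem has no such valley if $n\ge P$, or if it has only two examples. Hence the worst-case width that excludes spurious valleys on three examples lies between $P-O(\log P)$ and $P$.

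## 1 Introduction

A recurrent network can classify a DOAG (Directed Ordered Acyclic Graph) by applying the same layer of $n$ hidden units at every node. Frasconi, Gori & Sperduti [1997] asked how large $n$ should be for the error surface to be free of local minima. They proposed the condition $n\ge P$, where the *power pointer* $P$ counts the distinct substructures of the $L$ training graphs. Gori & Sperduti [2005] later gave refined indices that also exploit the labels.

The argument sketched for $n\ge P$ descends from those of Poston *et al.* [1991] and Yu & Chen [1995] for feedforward networks with $n\ge L$. It is now known that arbitrarily wide sigmoidal networks can have suboptimal local minima [Petzka and Sminchisescu, 2018; Ding *et al.*, 2019]. What the rank argument does provide is a way out of them. With one hidden layer, a convex loss and $n\ge L$, a path of non-increasing error leads from any weights to a global minimum [Venturi *et al.*, 2018, Corollary 8].

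Related guarantees for deep feedforward networks also require only a layer of width $L$ [Li *et al.*, 2018; Nguyen, 2019], and the bad basins constructed by Li *et al.* have $n<L$. For recurrent networks, Allen-Zhu *et al.* [2019] proved convergence from random weights at a width polynomial in the number and the length of the sequences. These results leave open whether the size of the structures has to enter a guarantee that covers all initial weights.

In this paper we prove that it does. For tanh networks and real labels, three lists can produce a spurious valley at width $P-O(\log P)$. No function of $L$ can therefore replace the power pointer, and neither can $(1-\varepsilon)P$, even when $L=3$. The result is a worst-case one, and valleys are understood in the sense of Venturi *et al.*, as components of closed sublevel sets. We also show what remains of the valley when the labels are perturbed.

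## 2 Recurrent networks and their error surfaces

We use the setting of [Frasconi *et al.*, 1997] with $f=\tanh$, applied entrywise.

- *Learning environment.* There are $L$ DOAGs, each with a supersource, that is, a node from which all its nodes can be reached. Node $p$ carries a label $u_p\in\mathbb R^m$. Each graph has target $d^+$ or $d^-$, where $-1<d^-<d^+<1$.

- *Network.* If $p[i]$ is the $i$-th child of $p$, the activation and the state of $p$ are
$$a_p=\sum_iV_i\,x_{p[i]}+Wu_p+b,\qquad x_p=f(a_p)\in\mathbb R^n.\tag{1}$$
Graph $l$, whose supersource has state $x^{(l)}$, has output $f(z_l)$, where $z_l=M^\top x^{(l)}+M_0$. All weights are trainable. On a *list*, numbered from the leaf, (1) becomes $a_t=Vx_{t-1}+Wu_t+b$ with $x_0=0$. We then write $\theta=[V\ W\ b]$ for the hidden weights.

- *Cost index.* The error is the threshold cost [Sontag and Sussmann, 1989]
$$E=\sum_{l\text{ positive}}\beta_+(f(z_l)-d^+)+\sum_{l\text{ negative}}\beta_-(f(z_l)-d^-).\tag{2}$$
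Both penalties are $C^1$. The function $\beta_+$ vanishes on $[0,\infty)$ and has negative derivative elsewhere. The function $\beta_-$ vanishes on $(-\infty,0]$ and has positive derivative elsewhere. The cost is *quadratic* if each penalty is the square of its argument wherever it is nonzero.

A *descent path* is a continuous path of weights along which $E$ does not increase. A *spurious valley* is a connected component of a set $\{E\le E^*\}$ that contains no global minimum.

## 3 A lower bound on the hidden units

**Definition 1** *The* power pointer *$P$ of a learning environment is the number of distinct labelled DOAGs obtained by taking one of its nodes together with all the descendants of that node.*

In particular, $P$ is at most the total number of nodes. We first give the positive statement against which the lower bound is measured. Its proof adapts the rank-raising argument of Venturi *et al.* [2018] and Nguyen [2019].

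**Proposition 1** *Assume that $E=0$ is attainable. If $n\ge P$, or if $L\le2$, then a descent path leads from every choice of weights to $E=0$.*

Proof: see Appendix B. □

**Theorem 1** *There is an absolute constant $C$ such that, for every $n\ge17$, there is a learning environment of three lists, with at most $n+C\log n$ nodes in all and real labels of dimension at most $C\log n$, that has the following properties for every cost (2).*

1. *A network with one hidden unit, and hence any wider network, attains $E=0$.*
2. *For the network with $n$ hidden units, there are a nonempty closed set of weights $\Omega$, an open set $\mathcal O\supset\Omega$ and a number $E^*>0$ such that $E=E^*$ on $\Omega$ and $E>E^*$ on $\mathcal O\setminus\Omega$.*

*Thus $\Omega$ consists of suboptimal local minima, its components are spurious valleys, and no descent path leaves it.*

Proof: see Appendix A. □

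The proof constructs hidden weights $\theta_0$, a vector $v$, a negative list and a positive list. At $\theta=\theta_0+\Delta$, their final states satisfy
$$x^{(1)}-x^{(2)}=Q(\Delta)\,v+O(\|\Delta\|^3),\tag{3}$$
where $Q$ is a positive definite quadratic form in *all* the hidden weights. The third list keeps $M^\top v$ positive. Every small change of $\theta$ then orders the first two lists the wrong way. In a feedforward layer, a unit that is redundant on the examples can be retuned at no cost. Here all but twelve units are silent at the three supersources, yet their use inside the lists prevents them from moving.

**Corollary 1** *Let $n^*(P)$ be the least width from which on spurious valleys are absent in all solvable problems with three real-labelled graphs and power pointer at most $P$. Then*
$$P-O(\log P)\le n^*(P)\le P.$$

Proof: Use Proposition 1 and, for large $P$, Theorem 1 with $n=\lfloor P-C\log P\rfloor$. □

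**Corollary 2** *The examples of Theorem 1 have two further properties.*

1. *For the quadratic cost, gradient flow converges to a point of $\Omega$ from a nonempty open set of initial weights.*
2. *Let $\omega\in\Omega$ have $\|(M,M_0)\|\le B$. There is $\delta>0$ such that, even after each label is changed by at most $\delta$, every path from $\omega$ to zero error that keeps $\|(M,M_0)\|\le B$ rises at least $\delta$ above its initial error.*

Proof: see Appendix B. □

The bound $B$ cannot be dropped. As noted in Appendix B, an arbitrarily small rise permits an escape if the output weights may become arbitrarily large. We therefore make no claim about the strict sublevel sets $\{E<E^*\}$ considered by Nguyen [2019].

**Example 1** Encode each of the three lists as one vector, by writing its labels from the supersource down and padding with zeros. The vectors are distinct (Appendix A.5), so three hidden units can fit them. Viewed as one-node graphs they have $P=3$, and Proposition 1 excludes spurious valleys at every width from three on. The structured encoding of the same data has a valley at width $n$. This is a worst-case limit on the advantage of structured over flat representations discussed by Gori *et al.* [2000].

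## 4 Conclusions

For tanh networks with real labels, the power pointer is the worst-case width for guaranteed descent, up to an additive logarithmic term. This holds already for outdegree one, for problems that one unit can solve, and for three examples, the least possible number. We have not determined whether the logarithmic term is necessary, nor whether the lower bound holds for one-hot labels or unlabelled graphs.

## Appendix A. Proof of Theorem 1

We assemble the two lists in (3) from pieces that start and end at the zero state. One long piece has curvature in almost all directions of weight space, and its gradient lies in a space of dimension $O(\log n)$. A further $O(\log n)$ short pieces cancel this gradient and supply the missing curvature.

### A.1 The reference weights

Write $n=4k+r$ with $k\ge2$ and $9\le r\le12$, and identify $\mathbb R^n$ with $(\mathbb R^4\otimes\mathbb R^k)\oplus\mathbb R^r$. The first $4k$ units are *counters*, and form four *groups* of $k$. The last $r$ are *adders*, indexed by $\nu$, and each is a group by itself. We write $x^\circ$ for the counter part of $x$.

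Define $J$ on $\mathbb R^4$ by $Je_h=e_{h+1}$ for $h<4$ and $Je_4=-e_1$. Let $\epsilon_h=(-1)^h$ and $\Sigma=\operatorname{diag}(\epsilon_h)$. For a large $\alpha$, to be fixed in Lemma 4, put
$$A=(I+J)(I+\sqrt2J+J^2),\qquad X=f(\alpha A),\qquad R=\alpha A\Sigma X^{-1}.$$
The entries of $A$ have modulus $1$ or $1+\sqrt2$. Since $I,J,J^2,J^3$ have disjoint supports and $f$ is odd, $X$ is a polynomial in $J$. As $\alpha\to\infty$, it tends to $I+J+J^2+J^3=2(I-J)^{-1}$. Hence $X^{-1}=O(1)$ and $R=O(\alpha)$. From $\Sigma J=-J\Sigma$ we get $A\Sigma A=(I-J^2)(I+J^4)\Sigma=0$. As $A$ and $X$ commute,
$$R^2=0,\qquad RX_h=\epsilon_h\alpha A_h,\tag{4}$$
where $X_h,A_h$ denote columns.

For $1\le t\le k+1$, define $m_t\in\mathbb R^k$ by $m_t(j)=2(j-t)+1$, and let $\sigma_t$ be its vector of signs. These are states of a twisted ring counter. We have $\sigma_1=\mathbf1=-\sigma_{k+1}$ and $\sigma_t-\sigma_{t+1}=2e_t$, so $\sigma_1,\dots,\sigma_k$ form a basis. Define $S$ by $S\sigma_t=\sigma_{t+1}$.

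Let $\mathcal C_0\subset\mathbb R^k$ be the plane of affine functions of $j$, let $\Pi$ be the orthogonal projection onto it, and put $\mathcal C=\mathbb R^4\otimes\mathcal C_0$. As $\dim\mathcal C=8<r$, there are vectors $\rho_1,\dots,\rho_r$ that span $\mathcal C$ and sum to zero. Choose an affine map $\pi:\mathcal C\to\mathbb R^r$ with $\pi(\mathbf1)=\mathbf1/r$ and
$$\mu=\sum_\nu\pi_\nu(\mu)(\mathbf1+\rho_\nu),\qquad\sum_\nu\pi_\nu(\mu)=1.\tag{5}$$
Scaling up the $\rho_\nu$ scales down $\pi-\mathbf1/r$. We can therefore arrange, independently of $\alpha$, that $\frac1{2r}\le\pi_\nu(\mu)\le\frac3{2r}$ for $\mu=0$ and for all $\mu=\pm A_h\otimes m_t$.

Set $v=(0,\mathbf1)$, $\zeta=(\frac12\mathbf1,\frac1r\mathbf1)$ and
$$V=2v\zeta^\top+N,\qquad N=\begin{pmatrix}R\otimes(I-\Pi)S&0\\(\rho_\nu^\top)_\nu&0\end{pmatrix}.\tag{6}$$
Then $\zeta^\top v=1$, $Nv=0$, $\zeta^\top N=0$ and $N^2=0$. The adders do not feed the counters, and $V^\top$ vanishes on $\mathcal C$. The space $\mathcal Y=\mathcal C\oplus\mathbb R^r$ has dimension at most 20. It contains $\zeta$ and is invariant under $V^\top$ and under the projections onto the groups.

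Choose a set $\mathcal S\ni\mathbf1$ of $O(\log k)$ vectors in $\{\pm1\}^k$ whose span $\mathcal Z_0$ contains $\mathcal C_0$ and the vectors
$$\sum_{t=1}^k\epsilon^t\,t^i\,\sigma_{t+j},\qquad\epsilon=\pm1,\quad i,j\in\{0,1\}.\tag{7}$$
This is possible by binary expansion, since we need only boundedly many integer vectors with entries of modulus at most $k^2$.

The vectors $e_h\otimes\sigma$, for $\sigma\in\mathcal S$, and the adder coordinate vectors $e_\nu$ are called *atoms*. They span $\mathcal Z=(\mathbb R^4\otimes\mathcal Z_0)\oplus\mathbb R^r$. A vector is *simple* if it is a linear combination of atoms, at most one from each group. If $a$ is simple, then $f(a)$ is simple and $f'(a)$ is constant on each group.

The label space is $\mathcal Z+V\mathcal Z$, which has dimension $m=O(\log n)$ and which we identify with $\mathbb R^m$. Let $W$ be its inclusion in $\mathbb R^n$, and let $\theta_0=[V\ W\ 0]$.

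A perturbation $\Delta=[\Delta_V\ \Delta_W\ \Delta_b]$ acts on the extended inputs $\xi_t=(x_{t-1},u_t,1)$. On the space
$$\mathcal X=\{(x,\,a-Vx,\,\beta):x,a\in\mathcal Z,\ \beta\in\mathbb R\}$$
we write this action as $\Delta^-x+\Delta^+a+\beta\Delta_b$. Finally, let
$$\mathcal K=\{\Delta:\Delta\mathcal X=0\},\qquad\mathcal G=\operatorname{span}\{\Delta\mapsto\eta^\top\Delta\xi:\eta\in\mathcal Y,\ \xi\in\mathcal X\}.$$
The space $\mathcal G$ of linear forms has dimension $O(\log n)$.

### A.2 Loops

A *loop* is a sequence of reference activations $w=(a_1,\dots,a_T)$ that ends with at least five zeros and whose labels $u_t=a_t-Vf(a_{t-1})$, with $a_0=0$, lie in the label space. At $\theta_0$ these labels produce the given activations. The last four labels are zero. The labels stay fixed when the weights vary.

For $\theta=\theta_0+\Delta$ near $\theta_0$, the simple eigenvalue 2 of $V$ gives an analytic spectral decomposition
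$$V_\theta:=V+\Delta_V=\gamma_\theta v_\theta\zeta_\theta^\top+N_\theta,\qquad N_\theta^4=O(\|\Delta\|^2).$$
Put $p_\theta=(I-V_\theta)^{-1}\Delta_b$. We write $\equiv$ for equality up to terms of order three in $\Delta$ and in a small scalar $s$. A dot denotes the part linear in $\Delta$.

Since $f''(0)=0$, a zero label sends a state $x$ of first order to a state $\equiv p_\theta+V_\theta(x-p_\theta)$. Four zero labels therefore bring it onto the line $p_\theta+\mathbb Rv_\theta$, up to order three. Consequently a loop sends $p_\theta+sv_\theta$ to a state $\equiv p_\theta+F_w(s)v_\theta$, with
$$F_w(s)=g_ws+\ell_w+\kappa_ws^2+s\tilde\ell_w+q_w.\tag{8}$$
Here $g_w$ and $\kappa_w$ are numbers, $\ell_w$ and $\tilde\ell_w$ are linear in $\Delta$, and $q_w$ is quadratic in $\Delta$. Concatenation composes these maps, and an extra zero acts as $s\mapsto\gamma_\theta s$.

At $\Delta=0$, the deviation of the mean adder state evolves by $s\mapsto\frac1r\sum_\nu[f(a_{\nu t}+2s)-f(a_{\nu t})]$. So the *gain* $g_w$ and the number $\kappa_w$ depend only on the adder activations, and
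$$g_w=\prod_t\Big(\tfrac2r\sum_\nu f'(a_{\nu t})\Big).$$
Put $D_t=\operatorname{diag}f'(a_t)$, and define $\mu_T=\zeta$, $y_t=D_t\mu_t$, $\mu_{t-1}=V^\top y_t$. Backpropagation gives
$$\ell_w=\sum_ty_t^\top\Delta\xi_t+(\mu_0-\zeta)^\top\dot p,\qquad\dot p=(I-V)^{-1}\Delta_b.\tag{9}$$
If every $D_t$ is constant on groups, then all $y_t,\mu_t$ lie in $\mathcal Y$, and the last term of (9) lies in $\mathcal G$. In particular, $\ell_w\in\mathcal G$ when all the activations are simple.

The *gate* $G_z=(zv,0,0,0,0,0)$ has $g=64f'(z)$ and $\kappa=64f''(z)$. Its gain can be any number in $(0,64]$.

A *unit loop* has $g=1$ and $\kappa\ne0$, and ends with at least six zeros. If $g_w\ge1$, its *normalization* is $\hat w=G_z\,w\,0$, where $128f'(z)g_w=1$. The two solutions $\pm z$ give different values of $\kappa_{\hat w}$, and we choose one for which $\hat w$ is a unit loop. Note that $\ell_{\hat w}=2(g_w\ell_{G_z}+\ell_w)$.

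A loop is *short* if its length is bounded by an absolute constant and all $a_t$ and $f(a_t)$ lie in $\mathcal Z$. Its extended inputs then lie in $\mathcal X$, so $q_w=0$ on $\mathcal K$.

### A.3 Three uses of short loops

The first identity is in the spirit of the positive laws of nilpotent groups [Neumann and Taylor, 1963].

**Lemma 1** *For every unit loop $w$ there are two loops of gain one, each eight times as long as $w$, whose maps (8) differ by a positive multiple of $\ell_w^2$.*

Proof: Let $\bar w$ be $w$ with its last zero moved to the front. Then $F_{\bar w}(s)\equiv F_w(\gamma_\theta s)/\gamma_\theta$, so $\ell_{\bar w}=\ell_w/2$ and $\kappa_{\bar w}=2\kappa_w$. Consider
$$U=\bar w\,w^3\,\bar w\,w\,\bar w\,w,\qquad U'=w\,\bar w^2\,w^4\,\bar w.$$
A factor preceded by $i$ copies of $w$ and $j$ copies of $\bar w$ receives $s+i\ell_w+j\ell_{\bar w}$, to first order.

Over the factors $w$, the index $i$ runs through $0,\dots,4$, and $(\sum j,\sum j^2,\sum ij)$ is $(8,16,21)$ in $U$ and $(8,16,20)$ in $U'$. Over the factors $\bar w$, the index $j$ runs through $0,1,2$, and $(\sum i,\sum i^2,\sum ij)$ is $(7,25,11)$ in $U$ and $(7,27,11)$ in $U'$. Summing the terms of (8) gives
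$$F_{U'}-F_U=2\kappa_{\bar w}\ell_w^2-2\kappa_w\ell_w\ell_{\bar w}=3\kappa_w\ell_w^2.$$
Exchange the two loops if $\kappa_w<0$. □

**Lemma 2** *$\mathcal G$ has a basis consisting of forms $\ell_w$ of short unit loops.*

Proof: We use only simple activations, so all the forms lie in $\mathcal G$. It suffices to show that a $\Delta$ annihilated by them is annihilated by $\mathcal G$.

For such a loop, started at $p_\theta$, put $\delta_t=\dot a_t-\dot p-\Delta^+a_t$. Then $\delta_1=0$ and
$$\delta_{t+1}=V\big[D_t(\delta_t+\dot p+\Delta^+a_t)-\dot p\big]+\Delta^-f(a_t).\tag{10}$$
Hence $\ell_{G_z}(\Delta)=16\zeta^\top\delta_2$ is a combination of
$$1,\quad z,\quad f(z),\quad f'(z),\quad zf'(z).\tag{11}$$
These functions are independent on any sequence tending to $+\infty$. Indeed, a vanishing combination must have the form $(1-f)[c_1+(c_2+c_3z)(1+f)]$, and then $c_3=c_2=c_1=0$.

For $j\ge1$, take $z_j>0$ with $2^{j+6}f'(z_j)=1$. The gate $G_{z_j}$ followed by $j$ zeros is a unit loop. The functions (11) are already independent on a fixed finite set of these $z_j$, so $\ell_{G_z}(\Delta)=0$ for every $z$. By normalization, $\ell_w(\Delta)=16\zeta^\top\delta_4$ vanishes for every $w=(a_1,a_2,a_3,0,0,0,0,0)$ whose activations are simple and have entries in $[-1,1]$.

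Call $\eta$ *null at time $t$* if $\eta^\top\delta_t=0$ for all these loops. Suppose $\eta$ is null at time $t+1$, where $1\le t\le3$. Let $\Gamma$ project onto a group, and put $\tilde\eta=\Gamma V^\top\eta$. Take $a_t=zc+a$, where $c$ is an atom of that group and $\Gamma a=0$. By (10), $\eta^\top\delta_{t+1}$ is a combination of the functions (11), whose last three coefficients are
$$\eta^\top\Delta^-c,\qquad\tilde\eta^\top(\delta_t+\dot p+\Delta^+a),\qquad\tilde\eta^\top\Delta^+c.$$
All three vanish. Setting $a$ and the earlier activations to zero gives $\tilde\eta^\top\dot p=0$. It follows that $\tilde\eta$ is null at time $t$ and that $\tilde\eta^\top\Delta^+=0$. Varying the group gives $\eta^\top\Delta^-=0$.

Start from $\zeta$, which is null at time 4. One step reaches the vectors $e_\nu$. A second reaches the vectors $\Gamma(\mathbf1+\rho_\nu)$, which span $\mathcal C$. A third shows that these annihilate $\Delta^-$ too. Thus $\mathcal Y$ annihilates $\Delta^-$, $\Delta^+$ and $\dot p$. Being invariant under $V^\top$, it also annihilates $\Delta_b=(I-V)\dot p$. □

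**Lemma 3** *There are $O(\log n)$ short unit loops and real coefficients $\lambda_w$ such that $\sum\lambda_w\ell_w=0$ and $H=\sum\lambda_wq_w$ is positive semidefinite. Moreover, $H(\Delta)=0$ implies that the counter rows of $\Delta$ vanish on $\mathcal X$.*

Proof: Let $a_1$ be zero or an atom, let $a_2$ be zero or some $e_\nu$, and let $\chi\in\mathcal Z$ be the indicator of a set of counters. Consider the loops
$$w_z=(a_1,\ a_2+z\chi,\ 0,0,0,0,0).$$
Their adder activations do not depend on $z$, so we normalize them all with the same gate.

Start $\hat w_z$ at $p_\theta$. The activation at the node containing $z$ is $a_2+z\chi+\psi+z\Delta^+\chi$, where $\psi=O(\|\Delta\|)$ is independent of $z$. The next activation $a$ is affine in the resulting state and in $f(z)$. All later reference activations vanish, so $F_{\hat w_z}(0)\equiv\gamma_\theta^5\zeta_\theta^\top(a-p_\theta)$. By Taylor expansion, this is a combination of
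$$1,\ z,\ z^2,\ f,\ f',\ zf',\ f'',\ zf'',\ z^2f'',$$
with coefficients depending on $\Delta$ alone. The terms containing $f''$ are
$$16f''(z)\sum_{i\in\chi}\big(\dot\psi_i+z(\Delta^+\chi)_i\big)^2.$$
The nine functions are independent, since they are independent polynomials in $z$ and $\tanh z$, and $\tanh$ is transcendental. A linear combination over nine values of $z$ therefore extracts any one coefficient. We obtain, with zero linear part, each of the forms
$$\sum_{i\in\chi}(\Delta^+\chi)_i^2\qquad\text{and}\qquad\sum_{i\in\chi}\dot\psi_i^2.$$

Let $H$ be the sum of the following instances, and suppose $H(\Delta)=0$.

- Use the first form for the indicator $\mathbf1$ of all counters, for each $\chi=e_h\otimes\frac12(\mathbf1+\sigma)$ with $\sigma\in\mathcal S$, and for each complement $\mathbf1-\chi$. Together they give $(\Delta^+\chi)^\circ=0$. Hence $(\Delta^+c)^\circ=0$ for every counter atom $c$.
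- Use the second form with $\chi=\mathbf1$ and $(a_1,a_2)=(0,0)$, $(0,e_\nu)$ and $(c,0)$, for all $\nu$ and all atoms $c$. The gate displaces the state only along $v$, which does not affect the counters to first order. By (10), we get in turn $\dot p^\circ=0$, $(\Delta^+e_\nu)^\circ=0$ and $(\Delta^-c)^\circ=0$.

Finally, $\dot p^\circ=0$ implies $\Delta_b^\circ=0$. □

### A.4 The long loop

**Lemma 4** *For sufficiently large $\alpha$, there is a unit loop of length $4k+O(1)$ whose form $\ell$ lies in $\mathcal G$ and whose form $q$ is positive definite on $\mathcal K$.*

Proof: We construct a loop $w$ with these two properties and with gain 32. Its normalization retains them, since $q_{\hat w}=2q_w$ on $\mathcal K$.

*1. Construction.* The loop begins with the *main nodes* $(h,t)$, for $1\le h\le4$ and $1\le t\le k+1$, in lexicographic order. Their counter activations and states are
$$a^\circ_{(h,t)}=\alpha\epsilon_h^tA_h\otimes\sigma_t,\qquad x^\circ_{(h,t)}=\epsilon_h^tX_h\otimes\sigma_t.$$
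Three nodes with zero counter part follow, and then five zeros.

Number the nodes by $\tau$. Put $\mu^*_\tau=-\epsilon_h^tA_h\otimes m_t$ at the main node $(h,t)$, and $\mu^*_\tau=0$ otherwise, including $\tau=0$. At every node before the last five, choose *negative* adder activations with
$$f'(a_{\nu\tau})=\tfrac r2\,\pi_\nu(\mu^*_{\tau-1})\in[\tfrac14,\tfrac34].$$
Each of these nodes contributes a factor one to the gain.

By (4) and (6), the label at $(h,t+1)$, for $1\le t\le k$, has counter part $\alpha\epsilon_h^{t+1}A_h\otimes\Pi\sigma_{t+1}$. So it lies in $\mathcal Z$. Also $(x,0,0)\in\mathcal X$ whenever $x,Vx\in\mathcal Z$, and in particular for $x=e_\nu$. Therefore
$$\xi_{(h,t+1)}\in(\epsilon_h^tX_h\otimes\sigma_t,\,0,\,0)+\mathcal X.\tag{12}$$
At every other node, the activation and the preceding state lie in $\mathcal Z$, so $\xi_\tau\in\mathcal X$. In particular all labels are admissible.

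Every $D_\tau$ is constant on groups. Backward induction, using (5) and $V^\top\mathcal C=0$, gives
$$\mu_{\nu\tau}=32/r,\qquad y_{\nu\tau}=16\pi_\nu(\mu^*_{\tau-1}),\qquad\mu^\circ_{\tau-1}=16\mu^*_{\tau-1}\tag{13}$$
at every node $\tau$ before the last five.

*2. The gradient.* By (13), for fixed $h$ we have $y_{(h,t+1)}=\eta_0+\epsilon_h^t\eta_1+t\epsilon_h^t\eta_2$ with all $\eta_i\in\mathcal Y$. Insert (12) into (9) and sum over $t$. Modulo $\mathcal G$, we obtain terms $\eta_i^\top\Delta(x,0,0)$ with $x=X_h\otimes\bar\sigma$, where both $\bar\sigma$ and $S\bar\sigma$ are among the vectors (7). Then $x,Vx\in\mathcal Z$, so these terms lie in $\mathcal G$ too. Thus $\ell_w\in\mathcal G$.

*3. The quadratic part.* Let $\Delta\in\mathcal K$. Then $p_\theta=0$, $\ell_w=0$, and the adder columns of $\Delta_V$ vanish. The final state is $\equiv q_wv$, so $q_w$ is the quadratic part of $\zeta^\top x_T$. Expanding the recursion and using $f''=-2ff'$ gives
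$$q_w=\sum_{\tau,i}(-\mu_{i\tau}x_{i\tau})f'(a_{i\tau})\dot a_{i\tau}^2+\sum_\tau y_\tau^\top\Delta_V\dot x^\circ_{\tau-1}.\tag{14}$$
By (13) and our choice of signs, $-\mu_{i\tau}x_{i\tau}\ge0$ everywhere. For large $\alpha$ it is at least 1 at the main nodes. The first sum is therefore at least
$$\mathcal N^2:=\sum_{\tau\text{ main}}\sum_if'(a_{i\tau})\dot a_{i\tau}^2.$$

To bound the second sum, put $d=f'(\alpha)$ and $d_*=f'((1+\sqrt2)\alpha)$. In the following estimates, constants may depend on $n$ but not on $\alpha$ or $\Delta$.

At the main nodes, $\dot x^\circ=O(\sqrt d\,\mathcal N)$ and $\dot a^\circ=O(\mathcal N/\sqrt{d_*})$, while the adder parts are $O(\mathcal N)$. After the main nodes, each step multiplies $\dot x^\circ$ by $R\otimes(I-\Pi)S$. So $\dot x^\circ$ is $O(\alpha\sqrt d\,\mathcal N)$ at the next node and zero from then on. By (12),
$$\Delta_V(\epsilon_h^tX_h\otimes\sigma_t)=\dot a_{(h,t+1)}-V\dot x_{(h,t)},\qquad1\le t\le k.$$
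The vectors $X_h\otimes\sigma_t$ form a basis of the counter space, and the inverse of their matrix is $O(1)$. Hence the adder rows of $\Delta_V$ are $O(\mathcal N)$, and its counter rows are $O(\mathcal N/\sqrt{d_*})$.

Only the main nodes and the next two contribute to the second sum in (14). There the adder part of $y_\tau$ is $O(1)$. Its counter part is $O(d)$ at the main nodes and zero at the other two. The second sum is thus
$$O\big(\alpha\sqrt d+\sqrt{d^3/d_*}\big)\,\mathcal N^2.$$
Since $1+\sqrt2<3$, the factor tends to zero as $\alpha\to\infty$. For large $\alpha$ we get $q_w\ge\mathcal N^2/2$.

If $\mathcal N=0$, then $\Delta_V=0$. Membership in $\mathcal K$ then forces $\Delta_b=0$ and $\Delta_W=0$ on $\mathcal Z+V\mathcal Z$, that is, $\Delta=0$. □

### A.5 The three lists

We use Finsler's lemma: if $H$ is a positive semidefinite quadratic form and $q$ is positive definite on its kernel, then $q+\Lambda H$ is positive definite for all large $\Lambda$.

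*1. Choosing coefficients.* Collect the loops of Lemmas 2, 3 and 4. Let $\mathcal K_1$ be the common kernel of the forms $\ell_w$ of the loops from Lemmas 2 and 3. All of $\mathcal G$ vanishes on $\mathcal K_1$, so the adder rows of any $\Delta\in\mathcal K_1$ vanish on $\mathcal X$. By Lemma 3, $\mathcal K_1\cap\ker H\subset\mathcal K$.

Give the long loop coefficient 1, and cancel its form $\ell$ with the loops of Lemma 2. This leaves its quadratic form unchanged on $\mathcal K$. Now add a large multiple of the combination in Lemma 3. By Finsler's lemma on $\mathcal K_1$, we obtain coefficients with
$$\sum_j\lambda_j\ell_{w_j}=0,\qquad\sum_j\lambda_jq_{w_j}\ \text{ positive definite on }\mathcal K_1.\tag{15}$$

*2. Assembling the lists.* Omit the zero coefficients and order the others by increasing modulus. Start two lists with four zero labels each. For each $j$, append $w_j$ to the first list if $\lambda_j>0$, and to the second otherwise. Then, unless $j$ is last, append to both a gate of gain $|\lambda_j/\lambda_{j+1}|$.

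Let $s_1,s_2$ be the resulting coordinates on the line $p_\theta+\mathbb Rv_\theta$. The initial segment and the gates contribute equally to their linear parts. So the linear part of $s_1-s_2$ is $\sum\lambda_j\ell_{w_j}/\max|\lambda_j|=0$, and $s_1-s_2\equiv Q_1$ for a quadratic form $Q_1$.

On $\mathcal K_1$, every intermediate coordinate has zero linear part, because the forms of the initial segment, the gates and the long loop lie in $\mathcal G$. There the quadratic parts simply add with the same gains, and those of the common pieces cancel. Hence $Q_1=\sum\lambda_jq_{w_j}/\max|\lambda_j|$ on $\mathcal K_1$.

Append to both lists a gate of gain $g$. Then, for every loop $w$ of Lemmas 2 and 3, append the two loops of Lemma 1, one to each list, so as to add a positive multiple of $\ell_w^2$ to $s_1-s_2$. Now
$$s_1-s_2\equiv gQ_1+\sum_w3|\kappa_w|\,\ell_w^2=:Q.$$
By (15) and Finsler's lemma, $Q$ is positive definite for small $g>0$. This proves (3). The long loop was used once, so the lists have $4k+O(\log n)$ nodes in all.

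Declare the first list negative and the second positive. The third list is a single positive node with label $v$. At $\theta_0$ the three final states are $0$, $0$ and $f(1)v$.

*3. One unit suffices.* Let $u_i^{(l)}$ be the label at distance $i$ from the supersource of list $l$, padded with zeros. We have $u_0^{(1)}=u_0^{(2)}=0$. These two sequences differ, since otherwise $x^{(1)}=x^{(2)}$ whenever $\Delta_b=0$, contrary to (3). Let $j$ be the first index at which they differ. We may assume that $j$ is odd, because appending a zero label to both lists only doubles $Q$.

Choose a linear form $\varphi$ with $\varphi(v)>0$ and $\varphi(u_j^{(1)})\ne\varphi(u_j^{(2)})$. For small $\gamma$ of the appropriate sign, the numbers $t_l=\sum_i\gamma^i\varphi(u_i^{(l)})$ satisfy $t_1<t_2<t_3$. One unit with recurrent weight $\gamma$, input weights $\delta\varphi$ and no bias has final states $\delta t_l+O(\delta^3)$. For small $\delta>0$, a threshold separates the negative list from the other two, and large output weights give $E=0$.

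*4. The valley.* Put $\phi_\pm(z)=\beta_\pm(f(z)-d^\pm)$ and $z^\pm=f^{-1}(d^\pm)$. The derivative of $\phi_++\phi_-$ is negative on $(-\infty,z^-]$ and positive on $[z^+,\infty)$. Its minimum $E^*>0$ is therefore attained on a compact set $Z^*\subset(z^-,z^+)$. Define the nonempty closed set
$$\Omega=\{\theta=\theta_0,\ \ M_0\in Z^*,\ \ M_0+f(1)M^\top v\ge z^+\}.\tag{16}$$
When $\theta=\theta_0$ we have $E\ge E^*$, with equality exactly on $\Omega$.

At every point of $\Omega$ we have $M^\top v>0$. By (3), that point has a neighborhood in which $\Delta\ne0$ implies $z_1>z_2>z^-$. For these weights,
$$E\ge\phi_-(z_1)+\phi_+(z_2)>\phi_-(z_2)+\phi_+(z_2)\ge E^*.$$
The union of these neighborhoods is the required set $\mathcal O$. Since $\Omega$ is both open and closed in $\{E\le E^*\}$, no descent path leaves it. □

## Appendix B. The remaining proofs

**Proof of Proposition 1.** Suppose some output weights hit all the targets at the current hidden weights. The segment to them moves every output monotonically toward its target, so it is a descent path. It suffices to reach this situation at constant error.

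Let $n\ge P$. Nodes with the same labelled tree unfolding always have the same state. Let $\tilde X$ be the $n\times P'$ matrix of the states of the $P'\le P$ distinct unfoldings. Since $E=0$ is attainable, graphs with the same unfolding have the same target. We are therefore done if $\tilde X$ has rank $P'$.

Otherwise some row $i$ is a combination of the others. Transfer the outgoing weights of unit $i$, in $M$ and in all pointer matrices, linearly to the other units. No activation changes. The weights into unit $i$ from the labels, the bias and the other units can now be changed freely. Its row can become any function $p\mapsto f(w^\top\xi_p+b)$, where $\xi_p$ lists the label of $p$ and the other units' states at its children, with zeros for missing children. These functions span all functions of $\xi_p$, because they approximate threshold functions on a finite set.

If they all lay in the row space of $\tilde X$, then no state would be zero, and equal states would imply equal $\xi_p$. By induction on height, equal states would imply equal unfoldings. The $P'$ vectors $\xi_p$ would then be distinct and the rank would be $P'$, a contradiction. So we can raise the rank at constant error, and repeat.

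Let $L\le2$. If the targets agree, move $M_0$. If the targets differ and the final states differ, output weights can hit both targets. If the states agree, move $M$ to zero while compensating with $M_0$, and then move the hidden weights to those of a solution, where the states differ. □

**Proof of Corollary 2.** For part 1, choose a point of $\Omega$ at which the inequality in (16) is strict. The quadratic cost is analytic near it. A local minimum of an analytic function is a Lyapunov stable equilibrium of its gradient flow [Absil and Kurdyka, 2006]. By Łojasiewicz's gradient inequality, a trajectory that stays close to it converges to a critical point with the same value. That point belongs to $\Omega$ by Theorem 1.

For part 2, work inside the region $\|(M,M_0)\|\le B$, where $\Omega$ is compact. Take a closed $\varepsilon$-neighborhood of this compact set that lies in $\mathcal O$. On it $E\ge E^*>0$, and on its relative boundary the minimum of $E$ exceeds $E^*$. Positivity and this gap persist under small changes of the labels. Every admissible path from $\omega$ to zero error must cross the boundary. □

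To see that the bound $B$ is needed, let one unit be the solution of Appendix A.5, and let a second unit compute $f(\varphi(u_t))$. The three final states are then affinely independent. By analyticity, this also holds for hidden weights arbitrarily close to $\theta_0$. From there, a descent path in the output weights reaches $E=0$.

## References

P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55:573–577, 2006.

Z. Allen-Zhu, Y. Li, and Z. Song. On the convergence rate of training recurrent neural networks. In *Advances in Neural Information Processing Systems*, 2019.

T. Ding, D. Li, and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

P. Frasconi, M. Gori, and A. Sperduti. On the efficient classification of data structures by neural networks. In *International Joint Conference on Artificial Intelligence*, 1997.

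M. Gori, P. Frasconi, and A. Sperduti. Learning efficiently with neural networks: a theoretical comparison between structured and flat representations. In *European Conference on Artificial Intelligence*, 2000.

M. Gori and A. Sperduti. The loading problem for recursive neural networks. *Neural Networks*, 18, 2005.

D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039, 2018.

B. H. Neumann and T. Taylor. Subsemigroups of nilpotent groups. *Proceedings of the Royal Society A*, 274:1–4, 1963.

Q. Nguyen. On connected sublevel sets in deep learning. In *International Conference on Machine Learning*, 2019.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486, 2018.

T. Poston, C. Lee, Y. Choie, and Y. Kwon. Local minima and backpropagation. In *International Joint Conference on Neural Networks*, volume 2, pages 173–176, 1991.

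E. D. Sontag and H. J. Sussmann. Backpropagation separates when perceptrons do. In *International Joint Conference on Neural Networks*, volume 1, pages 639–642, 1989.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

X. H. Yu and G. A. Chen. On the local minima free condition of backpropagation learning. *IEEE Transactions on Neural Networks*, 6(5):1300–1303, 1995.
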